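\documentclass[a4paper]{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\PL}{\mathsf{PL}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\conwon}{\mathsf{ConWON}}
\newcommand{\conp}{\mathsf{ConWON}^{+}}
\newcommand{\logv}{\mathsf{V}}
\newcommand{\AAA}{\mathbf{A}}
\newcommand{\EEE}{\mathbf{E}}
\newcommand{\MM}{\mathtt{M}}
\newcommand{\CC}{\mathtt{C}}
\newcommand{\DDD}{\mathbb{D}}
\newcommand{\dcon}[1]{\langle #1 \rangle}
\newcommand{\sete}[1]{\lVert #1 \rVert}
\newcommand{\val}[1]{\llbracket #1 \rrbracket}

\title{A short completeness proof for a corrected logic \\ of conditional weak ontic necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}

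\begin{document}

\maketitle

\begin{abstract}
\noindent Ju's logic of conditional weak ontic necessity interprets a conditional by adding its antecedent to a context of defaults. Its main theorem says that an axiomatic system $\conwon$ is sound and complete. As printed, the theorem is false: the system lacks the axiom that what is true is possible, and its rule for replacing consequents is too narrow. We make these two repairs, show that neither can be omitted, and prove soundness and completeness for the whole language, with finite sequences of defaults as contexts. The proof is short and relies only on propositional logic. It builds a countermodel by asking repeatedly what should be the case if all the defaults found so far fail. For partially ordered contexts with Ju's update, one of the original axioms is unsound, but the repaired system is sound and complete for the layered ones.

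\medskip

\noindent \textbf{Keywords:} Conditional weak ontic necessity; Completeness; Defaults; Context update; Choice functions
\end{abstract}

\section{Introduction}

\subsection{Conditional weak ontic necessity}

The word ``should'' can report what is expected, whether or not it is actually so. Such a report can depend on a supposition:

\begin{quote}
\textit{Ann \textbf{should} be on the metro now, but if she is not, she \textbf{should} be on the bus.}
\end{quote}

\noindent Ju \cite{Ju22} calls this \emph{conditional weak ontic necessity} and gives a logic for it. An agent's expectations come from a context of prioritized defaults. To suppose $\alpha$ is to add $\alpha$ to the context with top priority. The formula $[\alpha]\phi$ says that $\phi$ then holds at all expected states.

\subsection{Earlier work on completeness}

The main result of \cite{Ju22}, its Theorem 4, states that a system $\conwon$ is sound and complete.\footnote{All our statements about \cite{Ju22} concern the arXiv text of August 2022.} The argument first eliminates nested conditionals. It then compares the remaining formulas with those of Lewis's logic $\logv$ \cite{Lewis73}, passing through several classes of models. Finally it appeals to Burgess \cite{Burgess81} for the completeness and the finite model property of $\logv$. We know of no other proof.

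The axioms for unnested conditionals are those of rational consequence relations, which Lehmann and Magidor \cite{LM92} represent by ranked models. The counterpart in choice theory goes back to Arrow \cite{Arrow59}. We use ideas from this tradition, credited in Section \ref{subsec:representation}, but assume none of its theorems.

\subsection{Our work}

Ju's theorem cannot be proved exactly as printed, because it is false. There are two kinds of contexts in \cite{Ju22}: partially ordered sets of defaults, and finite sequences of defaults. The latter are adopted there for the technical results. With sequences, $\conwon$ is sound but misses some valid formulas (Fact \ref{fact:incomplete}). With partial orders, it is not sound (Theorem \ref{thm:ordered}).

We keep the language and the sequence semantics unchanged, add one axiom scheme, and lift a restriction on one rule. Our main result, Theorem \ref{thm:main}, is that the resulting system is sound and complete. Its whole proof is in Sections \ref{subsec:soundness} and \ref{subsec:completeness}.

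Section \ref{sec:approach} explains the idea, and Section \ref{sec:theory} carries it out. Section \ref{sec:comparisons} compares the proof with earlier work and corrects the relation to $\logv$. Section \ref{sec:end} concludes. The appendix proves the side results, none of which is needed for the main theorem.

\section{Our approach to completeness}
\label{sec:approach}

Suppose an agent answers all questions of the form ``what should be the case if $\alpha$?'' in accordance with the axioms. We want to find her defaults. We first ask what should be the case, and call the answer $U_1$. We next ask what should be the case if $U_1$ fails, and add the answer to $U_1$ to get $U_2$. We continue until she rejects the supposition as impossible.

\begin{example}
Ann should be on the metro. If not, she should be on the bus. If she is on neither, she should be walking, and nothing else is possible. Then $U_1$, $U_2$ and $U_3$ are ``metro'', ``metro or bus'' and ``metro, bus or walking''.
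\end{example}

The last set serves as the set of states, and the sets in reverse order serve as the context. A single property, called $(\star)$ below, ensures that this context reproduces all her answers, including those to questions we did not ask. The same property gives soundness.

\section{A complete system for conditional weak ontic necessity}
\label{sec:theory}

\subsection{Languages}

Definitions \ref{def:language} to \ref{def:system} are from \cite{Ju22}.

\begin{definition}[Languages] \label{def:language}
Let $p$ range over a countable set $\AP$ of atoms. The languages $\Phi_\PL$ and $\Phi_\conwon$ are given, respectively, by
\[
\alpha ::= p \mid \bot \mid \neg\alpha \mid (\alpha\land\alpha),
\qquad
\phi ::= p \mid \bot \mid \neg\phi \mid (\phi\land\phi) \mid [\alpha]\phi .
\]
\end{definition}

The letters $\alpha,\beta,\gamma,\delta$ always stand for formulas of $\Phi_\PL$. Besides the usual Boolean abbreviations, we use $\dcon{\alpha}\phi := \neg[\alpha]\neg\phi$, $\EEE\alpha := \dcon{\alpha}\top$ and $\AAA\alpha := \neg\EEE\neg\alpha$. A formula is \emph{flat} if no conditional in it lies inside another. It is \emph{closed} if it is built from conditionals by $\neg$ and $\land$.

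\subsection{Semantics}

\begin{definition}[Models and contexts]
A model is a pair $\MM=(W,V)$ with $W\neq\emptyset$ and $V:\AP\to\mathcal P(W)$. A context for $\MM$ is a nonempty finite sequence $\CC=(D_0,\dots,D_n)$ of subsets of $W$, called defaults. The set $\sete{\CC}$ of expected states is the last nonempty set in the list
\[
D_0,\quad D_0\cap D_1,\quad \dots,\quad D_0\cap\dots\cap D_n ,
\]
or $\emptyset$ if there is none. The update of $\CC$ with $X\subseteq W$ is $\CC\oplus X=(X,D_0,\dots,D_n)$.
\end{definition}

\begin{definition}[Truth and validity]
Atoms and Boolean connectives are evaluated at $w\in W$ as usual. Write $|\alpha|$ for the set of states satisfying $\alpha$, and $\CC+\alpha$ for $\CC\oplus|\alpha|$. Then
\[
\MM,\CC,w\Vdash[\alpha]\phi
\quad\Leftrightarrow\quad
\MM,\CC+\alpha,u\Vdash\phi \text{ for all } u\in\sete{\CC+\alpha}.
\]
A formula is valid if it is true at every triple $(\MM,\CC,w)$.
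\end{definition}

\subsection{Axiomatization}

\begin{definition}[The system $\conwon$] \label{def:system}
The axioms are the instances of propositional tautologies and the following, numbered as in \cite{Ju22}:
\begin{itemize}
\item[(2a)] $[\alpha](\phi\land\psi)\leftrightarrow([\alpha]\phi\land[\alpha]\psi)$
\item[(2b)] $[\alpha](\phi\lor\chi)\leftrightarrow([\alpha]\phi\lor[\alpha]\chi)$, for closed $\chi$
\item[(2c)] $[\alpha][\beta]\gamma\leftrightarrow\big(\EEE\alpha\to((\EEE(\alpha\land\beta)\land[\alpha\land\beta]\gamma)\lor(\neg\EEE(\alpha\land\beta)\land\AAA(\beta\to\gamma)))\big)$
\item[(2d)] $[\alpha]\dcon{\beta}\gamma\leftrightarrow\big(\EEE\alpha\to((\EEE(\alpha\land\beta)\land\dcon{\alpha\land\beta}\gamma)\lor(\neg\EEE(\alpha\land\beta)\land\EEE(\beta\land\gamma)))\big)$
\item[(3a)] $[\alpha]\alpha$
\item[(3b)] $[\alpha]\gamma\to[\alpha](\gamma\lor\delta)$
\item[(3c)] $([\alpha]\beta\land[\alpha]\gamma)\to[\alpha\land\beta]\gamma$
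\item[(3d)] $([\alpha]\gamma\land[\beta]\gamma)\to[\alpha\lor\beta]\gamma$
\item[(3e)] $(\dcon{\alpha}\beta\land[\alpha]\gamma)\to[\alpha\land\beta]\gamma$
\end{itemize}
The rules are modus ponens and two replacement rules for formulas of $\Phi_\PL$: from $\alpha\leftrightarrow\beta$ infer $[\alpha]\gamma\leftrightarrow[\beta]\gamma$, and from $\gamma\leftrightarrow\delta$ infer $[\alpha]\gamma\leftrightarrow[\alpha]\delta$.
\end{definition}

\begin{definition}[The system $\conp$]
The system $\conp$ extends $\conwon$ with the axiom scheme and the rule
\begin{itemize}
\item[(T)] $\alpha\to\EEE\alpha$;
\item[(RE)] from $\phi\leftrightarrow\psi$ infer $[\alpha]\phi\leftrightarrow[\alpha]\psi$, for arbitrary $\phi$ and $\psi$.
\end{itemize}
\end{definition}

\begin{theorem}[Soundness and completeness] \label{thm:main}
A formula of $\Phi_\conwon$ is valid if and only if it is derivable in $\conp$.
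\end{theorem}

The repair is forced. Since (T) is valid and (RE) preserves validity, the theorems of any sound and complete system include (T) and are closed under (RE). Moreover, neither addition suffices alone, as we check in Section \ref{app:incomplete}.

\begin{fact} \label{fact:incomplete}
~
\begin{enumerate}
\item The valid formula $\EEE\top$ is not derivable in $\conwon$ with (RE).
\item The valid formula $[\top][\top][\top]\top$ is not derivable in $\conwon$ with (T).
\end{enumerate}
\end{fact}

\subsection{Soundness}
\label{subsec:soundness}

We say that a set \emph{meets} another if they intersect, and \emph{misses} it otherwise.

\begin{definition}[Coherent functions]
A function $f:\mathcal P(\Omega)\to\mathcal P(\Omega)$ is coherent on $\Omega$ if $f(X)\subseteq X$ for all $X$, and
\begin{equation}
f(X)=X\cap f(R)\quad\text{whenever $X\subseteq R$ and either $X$ meets $f(R)$ or $f(R)=\emptyset$.} \tag{$\star$}
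\end{equation}
\end{definition}

\begin{lemma} \label{lem:context}
Let $\CC=(D_0,\dots,D_n)$ be a context for $(W,V)$, and put $c(X)=\sete{\CC\oplus X}$.
\begin{enumerate}
\item The function $c$ is coherent on $W$, and $c(X)=\emptyset$ only if $X=\emptyset$.
\item The set $\sete{(\CC\oplus X)\oplus Y}$ is $c(X\cap Y)$ if $X$ meets $Y$, and is $Y$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_0=W$ and $S_{k+1}=D_0\cap\dots\cap D_k$. We have $c(\emptyset)=\emptyset$. For nonempty $X$ we have $c(X)=X\cap S_k$, where $k$ is greatest such that $X$ meets $S_k$. If $X\subseteq R$ meets $c(R)$, this greatest index is the same for $X$ and $R$, so $c(X)=X\cap c(R)$. This proves Item 1. Item 2 holds because the list for $(\CC\oplus X)\oplus Y$ consists of $Y$ followed by the sets $X\cap Y\cap S_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, soundness]
Fix $\MM$ and $\CC$. The formula $[\alpha]\beta$ says that $c(|\alpha|)\subseteq|\beta|$. So $\EEE\alpha$ says that $|\alpha|\neq\emptyset$, and $\AAA\alpha$ says that $|\alpha|=W$. Axioms (T), (2a), (3a) and (3b) are now immediate, and the rules clearly preserve validity. Axiom (2b) holds because the truth of a closed formula does not depend on the state.

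If $|\alpha|=\emptyset$, both sides of (2c) and (2d) are true. Otherwise $c(|\alpha|)\neq\emptyset$, so the left sides say that $\gamma$ holds at all, respectively some, states of $\sete{(\CC+\alpha)+\beta}$. By Item 2 of Lemma \ref{lem:context}, the right sides say the same.

Axioms (3c) and (3e) follow from $(\star)$ with $R=|\alpha|$ and $X=|\alpha\land\beta|$, since each of $[\alpha]\beta$ and $\dcon{\alpha}\beta$ implies that $c(R)$ meets $X$ or is empty. For (3d), a state of $c(|\alpha\lor\beta|)$ lies in $|\alpha|$ or $|\beta|$, and hence by $(\star)$ in $c(|\alpha|)$ or $c(|\beta|)$.
\end{proof}

\subsection{Completeness}
\label{subsec:completeness}

The first step is Ju's elimination of nesting \cite[Theorem 3]{Ju22}, carried out inside $\conp$.

\begin{lemma} \label{lem:flat}
Every formula is provably equivalent in $\conp$ to a flat formula.
\end{lemma}

\begin{proof}
We use induction on the formula. Only the case $[\alpha]\psi$ needs an argument, and by (RE) and the induction hypothesis we may take $\psi$ flat. Using conjunctive normal form and (RE), we may take $\psi$ to be a conjunction of clauses $\delta\lor\chi_1\lor\dots\lor\chi_m$, where $\delta$ may be $\bot$ and each $\chi_j$ has the form $[\beta]\gamma$ or $\dcon{\beta}\gamma$. Here we use that $\neg[\beta]\gamma$ is provably equivalent to $\dcon{\beta}\neg\gamma$. By (2a) and (2b), $[\alpha]$ distributes over the conjunction and over each clause. Each $[\alpha]\delta$ is flat, and (2c) and (2d) flatten each $[\alpha]\chi_j$.
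\end{proof}

Fix a finite set $P$ of atoms, and let $\Omega=\mathcal P(P)$ be the set of truth assignments to $P$. For $\alpha$ over $P$, let $\val{\alpha}\subseteq\Omega$ be the set of assignments satisfying $\alpha$. Every subset of $\Omega$ has this form.

\begin{lemma} \label{lem:coherent}
For every maximal $\conp$-consistent set $\Gamma$ there is a coherent $f$ on $\Omega$ such that, for all $\alpha,\beta$ over $P$, we have $[\alpha]\beta\in\Gamma$ if and only if $f(\val{\alpha})\subseteq\val{\beta}$.
\end{lemma}

\begin{proof}
Write $\val{\alpha}\rhd\val{\beta}$ when $[\alpha]\beta\in\Gamma$. This is well defined by the replacement rules. By (3a), (3b) and (2a), the finite family $\{Y\mid X\rhd Y\}$ contains $X$ and is closed under supersets and intersections. So it has a least member $f(X)\subseteq X$, and $X\rhd Y$ if and only if $f(X)\subseteq Y$.

It remains to check $(\star)$. Let $X\subseteq R$, and put $Y=f(X)\cup(R\setminus X)$. Then $X\rhd Y$ and $(R\setminus X)\rhd Y$, so $R\rhd Y$ by (3d). Hence $X\cap f(R)\subseteq X\cap Y=f(X)$.

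For the other inclusion, start from $R\rhd f(R)$. If $X$ meets $f(R)$, then $R\rhd(\Omega\setminus X)$ fails, so (3e) applies. If $f(R)=\emptyset$, then $R\rhd X$, so (3c) applies. Either way we get $(R\cap X)\rhd f(R)$, that is, $f(X)\subseteq f(R)$.
\end{proof}

\begin{lemma} \label{lem:model}
Let $f$ be coherent on $\Omega$, and let $w\in\Omega$ satisfy $f(\{w\})\neq\emptyset$. There are a model $\MM=(W,V)$, with $w\in W\subseteq\Omega$ and $V(p)=\{u\in W\mid p\in u\}$, and a context $\CC$ such that $\sete{\CC+\alpha}=f(\val{\alpha})$ for all $\alpha$ over $P$.
\end{lemma}

\begin{proof}
Define
\[
U_0=\emptyset,\qquad U_{i+1}=U_i\cup f(\Omega\setminus U_i).
\]
These sets grow strictly until we reach an $n$ with $f(\Omega\setminus U_n)=\emptyset$. Put $W=U_n$ and $\CC=(U_n,\dots,U_0)$.

Let $X\subseteq\Omega$. If $X$ misses $W$, then $(\star)$ with $R=\Omega\setminus U_n$ gives $f(X)=\emptyset=\sete{\CC\oplus(X\cap W)}$. In particular, $w\in W$. If $X$ meets $W$, take the $i$ such that $X$ misses $U_i$ and meets $U_{i+1}$. Then
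\[
\sete{\CC\oplus(X\cap W)}=X\cap U_{i+1}=X\cap f(\Omega\setminus U_i)=f(X),
\]
where the last step is $(\star)$ with $R=\Omega\setminus U_i$. Finally, $|\alpha|=\val{\alpha}\cap W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, completeness]
Let $\phi$ be underivable. By Lemma \ref{lem:flat} and soundness, we may assume that $\phi$ is flat. Let $P$ be its set of atoms, let $\Gamma$ be a maximal consistent set containing $\neg\phi$, and take $f$ from Lemma \ref{lem:coherent}.

Put $w=P\cap\Gamma$, and let $\delta$ be the conjunction of literals with $\val{\delta}=\{w\}$. Then $\delta\in\Gamma$, so $\neg[\delta]\neg\top\in\Gamma$ by (T). Thus $f(\{w\})\neq\emptyset$, and Lemma \ref{lem:model} provides $(\MM,\CC,w)$. An atom of $P$, or a conditional $[\alpha]\beta$ over $P$, is true there exactly when it belongs to $\Gamma$. As $\phi$ is a Boolean combination of these, it is false there.
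\end{proof}

\subsection{Ordered contexts}
\label{subsec:ordered}

We turn to the other kind of context in \cite{Ju22}. An \emph{ordered context} is a finite set $\DDD$ of subsets of $W$ with a strict partial order $\succ$. Its level $\DDD_0$ consists of the maximal defaults, its level $\DDD_1$ of the maximal ones among the rest, and so on. Its expected states are those of the sequence $(\bigcap\DDD_0,\dots,\bigcap\DDD_n)$, where $\bigcap\emptyset=W$. Updating with $X$ deletes $X$, if it is present, and then places it above all other defaults. Truth is defined as before.

Call an ordered context \emph{layered} if every default is above all defaults of later levels. Linear orders are layered.

\begin{theorem} \label{thm:ordered}
~
\begin{enumerate}
\item Axiom (3d) is not valid over all ordered contexts.
\item A formula is valid over layered contexts if and only if it is derivable in $\conp$.
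\end{enumerate}
\end{theorem}

\noindent The proof is in Section \ref{app:ordered}. By Item 1, the two semantics have different valid formulas, contrary to \cite[Theorem 2]{Ju22}. By Item 2, the completeness half does carry over: every formula valid over all ordered contexts is derivable in $\conp$.

\section{Comparisons}
\label{sec:comparisons}

\subsection{Comparisons to Ju's argument}

The two arguments share the elimination of nesting. After that, Ju uses Burgess's two theorems, a claim that flat theorems of $\logv$ have flat derivations, translations among relational, universal, sphere and pseudo sphere models, and two lemmas converting between partitions and contexts. Lemmas \ref{lem:coherent} and \ref{lem:model} replace all of this, including the cited theorems. Lemma \ref{lem:context} makes soundness independent of $\logv$ as well.

The repairs enter at one place each. The rule (RE) is needed only to rewrite consequents in Lemma \ref{lem:flat}. The axiom (T) is needed only to put the point of evaluation into $W$.

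\subsection{Comparisons to representation theorems}
\label{subsec:representation}

Condition $(\star)$ is Arrow's axiom of choice consistency \cite{Arrow59}, adapted to allow empty choices. Lemmas \ref{lem:coherent} and \ref{lem:model} amount to a finite form of the representation theorem of Lehmann and Magidor \cite[Theorem 5]{LM92}, and the sets $U_i$ form a system of spheres in the sense of Lewis \cite{Lewis73}. We claim no novelty for this representation. The use of (3d) in Lemma \ref{lem:coherent} is the usual derivation of the rule S of Kraus, Lehmann and Magidor \cite{KLM90}.

Repeatedly removing the most normal layer is also a known device. It defines the ranks in \cite[Section 2.6]{LM92} and in Pearl's System Z \cite{Pearl90}, and the sequential solution of Horan and Sprumont \cite{HS15}. Dorr and Mandelkern \cite[Appendix B]{DM24} make a related use of sequences for Stalnaker's logic.

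The gain in the present setting is that the recursion produces the context itself. The general proof in \cite{LM92} defines an order on formulas, shows that it is transitive and total, and builds a ranked model, which would still have to be turned into a context. Here no order has to be defined or verified.

\subsection{Comparisons to Lewis's logic $\logv$}

In a \emph{relational model}, each state $x$ has a set $W_x$ of states with a relation $<_x$ on it. We take $<_x$ to be well-founded, irreflexive, transitive and almost connected. The last condition means that $u<_x v$ implies $u<_x z$ or $z<_x v$, for all $z\in W_x$. The conditional $[\alpha]\beta$ holds at $x$ if $\beta$ holds at all minimal $\alpha$-states of $W_x$.

Theorem 8 of \cite{Ju22} asserts that these models and contexts validate the same flat formulas. However, the valid formula $p\to\EEE p$ fails at a $p$-state $x$ if $W_x$ contains no $p$-state. Call a relational model \emph{reflexive} if $x\in W_x$ for all $x$. This is Lewis's condition of total reflexivity, which corresponds to his axiom T \cite{Lewis73}. With it, the assertion becomes true.

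\begin{theorem} \label{thm:lewis}
A flat formula is valid if and only if it is true at every state of every reflexive relational model.
\end{theorem}

\noindent We derive this from Lemma \ref{lem:model} in Section \ref{app:lewis}.

\section{Looking backward and forward}
\label{sec:end}

With (T) and (RE) added, Ju's system is sound and complete for sequence contexts and for layered contexts. The proof consists of a normal form, one property of choice functions and one recursion. Since flattening needs no new atoms, it also shows that an invalid formula with $k$ atoms fails in a model with at most $2^k$ states.

We have not axiomatized the logic of arbitrary ordered contexts with the update of Section \ref{subsec:ordered}. That logic lacks (3d), so it calls for a different construction.

\appendix

\section{Proofs}

\subsection{Proofs about the original system}
\label{app:incomplete}

\begin{proof}[Proof of Fact \ref{fact:incomplete}]
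Both formulas are clearly valid. By a \emph{Boolean valuation} we mean an assignment of truth values to atoms and conditionals, extended by the truth tables. Such a valuation makes all instances of tautologies true and respects modus ponens.

1. Take a Boolean valuation that makes every conditional true. It makes every $\EEE\alpha$ false. So it makes both sides of (2a)--(2d) true, as well as (3a)--(3e) and the conclusion of every replacement rule, including (RE). Thus it makes all derivable formulas true, and $\EEE\top$ false.

2. In a model with one state, $\sete{\CC+\alpha}=|\alpha|$. Hence truth there does not depend on the context, and $[\alpha]\phi$ has the same value as $\alpha\to\phi$. Let $t$ be truth in such a model. Define Boolean valuations $t'$ and $v$ that agree with $t$ on atoms, as follows. The valuation $t'$ agrees with $t$ on flat conditionals and makes all other conditionals false. The valuation $v$ makes $[\alpha]\phi$ true exactly when $t$ makes $\alpha$ false or $t'$ makes $\phi$ true.

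Since $t'$ is Boolean, $v$ makes (2a) and (2b) true. Also, $v$ agrees with $t$ on formulas whose conditionals are nested to depth at most two. The axioms (2c), (2d), (3a)--(3e) and (T) are of this kind. So are the conclusions of the two restricted replacement rules in any derivation. All these are valid by soundness, so $v$ makes them true. Thus $v$ makes all derivable formulas true. But $v([\top][\top][\top]\top)=t'([\top][\top]\top)$ is false.
\end{proof}

\subsection{Proofs about ordered contexts}
\label{app:ordered}

\begin{proof}[Proof of Theorem \ref{thm:ordered}]
1. Let $W=\{1,2,3\}$, $V(p)=\{1,2\}$, $V(q)=\{1,3\}$ and $V(r)=\{1\}$. Take the defaults $W$, $\{1\}$ and $\{2\}$, with $W\succ\{2\}$ as the only comparison. The first level contains $W$ and $\{1\}$, and the second contains $\{2\}$.

Updating with $p$ or with $q$ adds a new top level, and the set of expected states is then $\{1\}$. Updating with $p\lor q$ moves the existing default $W$ to the top. This leaves $\{1\}$ and $\{2\}$ together on the next level, so the set of expected states is $W$. Hence $[p]r$ and $[q]r$ are true, while $[p\lor q]r$ is false.

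2. For a sequence context $\CC$, let $I(\CC)$ be the chain consisting of $W$ and the intersections of the initial segments of $\CC$. For a layered context, let $I(\CC)$ be the chain of the sequence $(\bigcap\DDD_0,\dots,\bigcap\DDD_n)$.

Updating a layered context with $X$ gives a layered context. Its levels are $\{X\}$ followed by the nonempty sets among $\DDD_0\setminus\{X\},\dots,\DDD_n\setminus\{X\}$. The deletion of $X$ does not affect intersections with $X$. So, for both kinds of context,
\[
I(\CC\oplus X)=\{W\}\cup\{X\cap S\mid S\in I(\CC)\},
\]
and $\sete{\CC\oplus X}$ is the smallest nonempty set $X\cap S$ with $S\in I(\CC)$, or $\emptyset$ if $X=\emptyset$. By induction on formulas, two contexts with the same chain satisfy the same formulas at every state.

A layered context has the same chain as its sequence of level intersections. A sequence context $\CC$ has the same chain as the linearly ordered context $(I(\CC),\supsetneq)$. So the two kinds validate the same formulas, and Theorem \ref{thm:main} applies.
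\end{proof}

\subsection{Proofs about relational models}
\label{app:lewis}

\begin{proof}[Proof of Theorem \ref{thm:lewis}]
Suppose a flat $\phi$ fails at $(\MM,\CC,w)$. With $S_k$ as in the proof of Lemma \ref{lem:context}, let $k(u)$ be the greatest $k$ with $u\in S_k$. For every $x$, put $W_x=W$, and let $u<_x v$ mean $k(u)>k(v)$. This is a reflexive relational model whose minimal $\alpha$-states form the set $\sete{\CC+\alpha}$. So $\phi$ fails at $w$ in it.

Conversely, suppose $\phi$ fails at $x$ in a reflexive relational model. Let $P$ be the set of atoms of $\phi$, and let the \emph{type} of a state be the set of atoms of $P$ true at it. For $X\subseteq\Omega$, let $\widehat X$ consist of the states of $W_x$ with type in $X$. Let $f(X)\subseteq X$ be the set of types of the minimal elements of $\widehat X$.

By well-foundedness, $f(X)=\emptyset$ exactly when $\widehat X=\emptyset$. This gives $(\star)$ when $f(R)=\emptyset$. If $X\subseteq R$ meets $f(R)$, then some minimal element $z$ of $\widehat R$ lies in $\widehat X$. Every minimal element $v$ of $\widehat X$ is then minimal in $\widehat R$, for $u<_x v$ with $u\in\widehat R$ would give $u<_x z$ or $z<_x v$. Also, a minimal element of $\widehat R$ that lies in $\widehat X$ is minimal there. Hence $f(X)=X\cap f(R)$, and $f$ is coherent.

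Let $w$ be the type of $x$. Reflexivity gives $f(\{w\})\neq\emptyset$. The triple $(\MM,\CC,w)$ from Lemma \ref{lem:model} agrees with $x$ on all atoms and flat conditionals over $P$, so $\phi$ fails there.
\end{proof}

\end{document}
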